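\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\newtheorem{sprop}{Proposition}
\renewcommand{\theslemma}{S\arabic{slemma}}
\renewcommand{\thesprop}{S\arabic{sprop}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Roughness Controls the Complexity of Deep Sine Networks:\\ Sharp Entropy and Density Estimation Rates for\\ Fixed Architectures with Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

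\begin{document}
\maketitle

\begin{abstract}
We prove that a bound on the roughness of a deep sine network can replace a bound on its weights. Fix an architecture of any depth with $P$ parameters, acting on an analytic encoding of a closed connected analytic manifold. A single sine neuron already has infinite VC dimension. Nevertheless, the networks with $W^{1,1}$ norm at most $A$ can be covered by $C(1+A/\varepsilon)^P$ uniform balls of radius $\varepsilon$. It follows that the Laplacian-penalized likelihood estimator NeuroPMD, with $n$ observations, penalty strength $\tau\le1$ and unrestricted weights, satisfies an oracle inequality with remainder $\{P\log(n/\tau)+C\}/n$ plus its optimization error, in every dimension. When there is a hidden layer and the encoding is affinely independent, we prove matching lower bounds. The exponent $P$ is exact. Over network densities of bounded roughness, the globally optimized estimator with $\tau=1/n$ is asymptotically minimax up to an absolute factor, and for $\tau\le1/n$ it is uniformly consistent if and only if $\log(1/\tau)=o(n)$. The constant $C$ depends on the manifold, the encoding and the architecture, and is not explicit.
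\end{abstract}

\section{Introduction}\label{sec:intro}
We study density estimation on a product $\Omega$ of closed Riemannian manifolds when the log-density is a deep network with sine activations, fitted by penalized maximum likelihood. The architecture is fixed, its $P$ parameters range over all of $\R^P$, and the only regularization is a penalty on the Laplacian of the output.

This is the NeuroPMD estimator of \citet{consagra}. It was designed for domains of dimension four and higher, such as the product $\mathbb S^2\times\mathbb S^2$ that carries the endpoints of white matter fibers in the brain. It performs well in experiments but comes without a risk bound, and neither standard route to one is available. Counting parameters fails, because one sine neuron with a free frequency shatters arbitrarily large sets. The classical theory of roughness penalties also fails, because from dimension four onward $\int(\Delta v)^2$ does not control the point values of $v$. It is not even evident that the penalized likelihood is bounded above. The question is whether the architecture and the penalty together achieve what neither achieves alone.

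\subsection{Related Work}
Roughness-penalized likelihood goes back to \citet{good}, and the log-density version was analyzed by \citet{silverman}. That analysis needs point evaluation to be continuous in the penalty norm. For the Laplacian penalty this confines it to dimensions at most three.

Complexity bounds for neural networks are mainly of two kinds. The first restricts the weights \citep{bft,schmidt}; for shallow sine networks under such restrictions, see the minimax lower bounds of \citet{klusowski}. The second allows arbitrary weights and bounds the VC dimension. It covers piecewise polynomial activations \citep{bhlm} and Pfaffian ones \citep{karpinski}, but it cannot cover the sine \citep[Lemma 7.2]{anthony}. For the deep sine networks popularized by \citet{sitzmann}, the results of \citet{yuce} and Theorem 1 of \citet{consagra} describe which frequencies a network generates. They do not bound the number of distinguishable networks.

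The closest work on unbounded weights is that of \citet{yar21,yar23}. He showed that a fixed network with activations $\sin$ and $\arcsin$ approximates every continuous function on an interval, and that a fixed sine network with two hidden layers approximates arbitrary values on arbitrary finite sets. He also determined the uniform limits of sine networks with one hidden layer of fixed width, by clustering their frequencies. More recently, fixed networks with specially designed activations have been shown to approximate in Sobolev norms \citep{lyz}, and elementary analytic activations with fixed-size universality have been found \citep{lsyz}. Thus a smoothness constraint on a model with $P$ parameters need not leave a finite-dimensional set. We know of no earlier parametric covering bound for deep sine networks that leaves the weights free.

\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:entropy}, concerns a fixed sine architecture on an analytic encoding. Its intersection with a $W^{1,1}$ ball has covering numbers $O(\varepsilon^{-P})$, as if the parameters were confined to a cube, and this order is exact for affinely independent encodings. As a consequence, the generalization error of any trained network can be bounded through its integrated gradient, without reference to its weights.

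We then analyze NeuroPMD on analytic manifolds of any dimension. Theorem~\ref{thm:oracle} is an oracle inequality with leading constant one that holds for every true density. Theorem~\ref{thm:lower} shows that its remainder has the right order in $P$, $n$ and $\tau$, for a fixed architecture with a hidden layer and an affinely independent encoding, large $n$, and $\tau\le 1/n$ not exponentially small. It also shows that an exponentially small penalty destroys consistency.

The proof of Theorem~\ref{thm:entropy} rewrites a network as a slowly varying profile evaluated along a hierarchy of fast phases, using exactly $P$ real numbers. It then shows that a gradient bound makes this description stable. The separation into slow and equidistributed parts is in the spirit of reiterated homogenization \citep{allaire} and of the factorization theorem of \citet{greentao}. We also use the known link between bounded valency and Bernstein inequalities \citep{roytwarf}, covering bounds from tame geometry \citep{yomdin}, and the coding argument of \citet{barron}.

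Section~\ref{sec:background} sets out the model. Section~\ref{sec:complexity} states the covering theorem, Section~\ref{sec:estimation} the statistical results, and Section~\ref{sec:conclusion} their limitations. All proofs are in Supplemental Section~\ref{sec:proofs}.

\section{Background and Models}\label{sec:background}
\subsection{Geometric Preliminaries}
Let $\Omega=\mathcal M_1\times\cdots\times\mathcal M_D\subset\R^M$ carry the induced metric, with gradient $\nabla$ and Laplace--Beltrami operator $\Delta$. We scale the volume measure $\omega$ to have total mass one, which only rescales the penalty strength. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] Each $\mathcal M_d$ is a closed, connected, real-analytic submanifold of a Euclidean space, of positive dimension, and the encoding $\eta=(\eta_1,\ldots,\eta_K):\Omega\to\R^K$ is real-analytic.
\end{itemize}
Laplace--Beltrami eigenfunctions of an analytic manifold are analytic. On such a manifold, for instance any product of circles and spheres, every realization of the random encoding of \citet{consagra} therefore satisfies (A1). We condition on that realization. Write
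\[
\|v\|_{1,1}=\int_\Omega(|v|+|\nabla v|)\,d\omega,\qquad R(v)=\int_\Omega(\Delta v)^2\,d\omega .
\]

\subsection{Statistical Model and Problem Formulation}
Fix a depth $L$ and widths $H_0=K,H_1,\ldots,H_{L-1},H_L=1$. The neural field is
\begin{equation}\label{eq:net}
\begin{aligned}
h^{(0)}&=\eta(x),\qquad h^{(l)}=\sin\big(W^{(l)}h^{(l-1)}+b^{(l)}\big),\quad l=1,\ldots,L-1,\\
v_\theta(x)&=W^{(L)}h^{(L-1)}+b^{(L)} .
\end{aligned}
\end{equation}
The vector $\theta$ of all weights and biases has length $P=\sum_{l=1}^LH_l(H_{l-1}+1)$. We include an output bias, so the class $\V=\{v_\theta:\theta\in\R^P\}$ is closed under adding constants as well as under scalar multiplication. The lower bounds need one more assumption:
\begin{itemize}
\item[(A2)] $L\ge2$, and the functions $1,\eta_1,\ldots,\eta_K$ are linearly independent.
\end{itemize}
Eigenfunctions drawn without replacement from an orthonormal basis are independent in this sense unless the constant one is drawn.

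Let $x_1,\ldots,x_n$ be independent draws from a density $f$, and let $\Pn$ denote the sample average. The NeuroPMD objective is
\begin{equation}\label{eq:objective}
\mathcal L(\theta)=\Pn v_\theta-\int_\Omega e^{v_\theta}d\omega-\tau R(v_\theta),\qquad\theta\in\R^P .
\end{equation}
The density attached to $\theta$ is $f_\theta=e^{v_\theta}/\int e^{v_\theta}d\omega$. We measure error by $\dH^2(f,g)=\int(\sqrt f-\sqrt g)^2d\omega$ and write $\KL$ for the Kullback--Leibler divergence. In the main text, $C$ and $c$ are positive constants that depend only on $\Omega$, $\eta$ and the architecture. An \emph{absolute} constant depends on none of these.

\section{Complexity of the Deep Neural Field}\label{sec:complexity}
\subsection{Covering Numbers}
Let $N(\varepsilon,\mathcal S)$ be the least number of balls of radius $\varepsilon$ in the uniform norm that cover $\mathcal S$, and let
\[
\V(A)=\{v\in\V:\|v\|_{1,1}\le A\}.
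\]
The derivative cannot be omitted from this definition. If $L\ge2$ and $\eta_1$ is not constant, the networks with $\|v\|_\infty\le1$ approximate every $\frac12\sin(w\eta_1)$, so they do not form a totally bounded set.

\begin{theorem}\label{thm:entropy}
Under (A1), for all $A,\varepsilon>0$,
\[
N\big(\varepsilon,\V(A)\big)\le C\,(1+A/\varepsilon)^P .
\]
If (A2) also holds, then $N(\varepsilon,\V(A))\ge c\,(A/\varepsilon)^P$.
\end{theorem}

Membership in $\V(A)$ does not bound the weights. A neuron may oscillate arbitrarily fast and be cancelled to high order by others, and later layers may amplify what remains. The proof therefore changes coordinates. It covers $\R^P$ by finitely many sets, on each of which
\[
v_\theta(x)=F\big(x,\Phi_1(x),\ldots,\Phi_m(x)\big).
\]
The profile $F$ is periodic in the phases. Each phase $\Phi_j$ has a speed $\lambda_j$, and equals an offset plus a function of $x$ and of much slower phases. These functions and $F$ come from a subanalytic family with $P-m$ parameters.

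In these coordinates, cancellation between scales is impossible. A gradient bound then forces the derivative of $F$ in the $j$th phase to be $O(1/\lambda_j)$, so that phase need only be specified to precision $\varepsilon\lambda_j$. This saving offsets the amplification of errors from slow phases to fast ones, and it also pays for the unbounded range of the speeds.

The same representation gives an auxiliary estimate, which we use to pass from integral norms to uniform norms. For one hidden layer and a linear input, it is a qualitative form of the inequality of \citet{nazarov}.

\begin{lemma}\label{lem:spread}
Under (A1), every $v\in\V$ satisfies
\[
\omega\{|v|\ge c\|v\|_\infty\}\ge\tfrac12,\qquad \omega\{|\nabla v|\ge c\|\nabla v\|_\infty\}\ge\tfrac12 .
\]
\end{lemma}

\subsection{Generalization and Memorization}
The covers in Theorem~\ref{thm:entropy} are uniform, so their consequences hold for every data distribution and every training algorithm.

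\begin{corollary}\label{cor:gen}
Assume (A1) and let $0<\delta<1$.
\begin{itemize}
\item[(i)] Let $(x_i,y_i)$ be independent copies of any random pair $(x,y)$ with $x\in\Omega$. Let the loss $\psi(t,y)\in[0,1]$ be $1$-Lipschitz in $t$. With probability at least $1-\delta$, all $v\in\V$ satisfy
\[
\Big|\frac1n\sum_{i=1}^n\psi(v(x_i),y_i)-\E\psi(v(x),y)\Big|\le\frac2n+\sqrt{\frac{(P+2)\log(1+n\|v\|_{1,1})+\log(C/\delta)}{2n}} .
\]
\item[(ii)] Let $x_1,\ldots,x_n\in\Omega$ be fixed, and let the $y_i$ be independent uniform signs. With probability at least $1-\delta$, every $v\in\V$ with $\min_iy_iv(x_i)\ge1$ has $\|v\|_{1,1}\ge c\,(\delta2^n)^{1/P}$.
\end{itemize}
\end{corollary}

Thus a fixed sine network can fit noise only by becoming exponentially large in $W^{1,1}$. This may be compared with the law of robustness of \citet{bubeck}, which concerns high-dimensional inputs and assumes polynomially bounded weights.

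\section{Estimation Error and Penalty Strength}\label{sec:estimation}
\subsection{An Oracle Inequality}
For a measurable function $\widehat\theta$ of the data, define the optimization error $\operatorname{gap}(\widehat\theta)=\sup_\theta\mathcal L(\theta)-\mathcal L(\widehat\theta)$.

\begin{theorem}\label{thm:oracle}
Under (A1), $\sup_\theta\mathcal L(\theta)\le C/\tau$ for every sample and every $\tau>0$. Moreover, for every density $f$, every $n\ge1$, every $\tau\in(0,1]$ and every $\widehat\theta$,
\[
\E\,\dH^2(f,f_{\widehat\theta})\le\inf_{\theta\in\R^P}\big\{\KL(f\,\|\,f_\theta)+\tau R(v_\theta)\big\}+\frac{P\log(n/\tau)+C}{n}+\E\operatorname{gap}(\widehat\theta).
\]
\end{theorem}

The density $f$ need not be smooth, bounded or close to the model. For given $P$, the dimension of $\Omega$ and the depth enter the remainder only through the additive constant.

\subsection{Optimality and Selection of $\tau$}
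For $\rho>0$, let $\mathcal F_\rho=\{f_\theta:R(v_\theta)\le\rho\}$. This class contains the uniform density $f\equiv1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold under (A1) and (A2).
\begin{itemize}
\item[(i)] For every $\rho>0$ and all sufficiently large $n$,
\[
\inf_{\widetilde f}\sup_{f\in\mathcal F_\rho}\E\,\dH^2(f,\widetilde f)\ge c_0\frac{P\log n}{n},
\]
where the infimum is over all density estimators.
\item[(ii)] Let $f\equiv1$, $0<\tau=\tau_n\le1/n$ and $\operatorname{gap}(\widehat\theta)\le1/n$. With probability tending to one,
\[
\dH^2(f,f_{\widehat\theta})\ge\min\Big\{c_0\frac{P\log(1/\tau_n)}{n},\ c\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:rate}
Assume (A1) and (A2). Fix $\rho>0$, and let $0<\tau_n\le1/n$ and $\operatorname{gap}(\widehat\theta)\le1/n$. The risk $r_n=\sup_{f\in\mathcal F_\rho}\E\,\dH^2(f,f_{\widehat\theta})$ tends to zero if and only if $\log(1/\tau_n)=o(n)$. In that case, for all sufficiently large $n$,
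\[
\frac{c_0}{2}\,\frac{P\log(1/\tau_n)}{n}\le r_n\le3\,\frac{P\log(1/\tau_n)}{n}.
\]
In particular, $\tau_n=1/n$ attains the minimax risk up to an absolute factor for large $n$.
\end{corollary}

In a regular parametric model the risk has order $P/n$, and a vanishing penalty can be dropped. Here the logarithm is unavoidable, and so is the penalty. The model contains $\tau^{-cP}$ well separated oscillations whose roughness is negligible in \eqref{eq:objective}, and the likelihood selects one that happens to correlate with the sample.

\section{Conclusion}\label{sec:conclusion}
For a fixed sine architecture on an analytic encoding, control of one derivative of the output reduces a class of infinite VC dimension to a set of box dimension at most $P$. This gives NeuroPMD a risk bound in every dimension with no constraint added to its objective.

Three limitations should be kept in mind. The constant $C$ comes from a compactness argument, so the results give no numerical guarantee when $P$ is comparable to $n$, as it is in the experiments of \citet{consagra}. Analyticity is used throughout, so triangulated surfaces with numerically computed eigenfunctions are not covered. Finally, Theorem~\ref{thm:oracle} accounts for the optimization error but does not show that stochastic gradient ascent makes it small.

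\clearpage
\begin{center}{\Large\textbf{SUPPLEMENTAL MATERIAL}}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}\label{sec:proofs}
\subsection{Tame Families}
\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an}}$, that is, globally subanalytic. We use three standard facts. For the first two see \citet{dries}, and for the third see \citet[Chapters 3--5]{yomdin}.
\begin{itemize}
\item[(O1)] Semialgebraic sets are definable, and so is the restriction of an analytic function to a relatively compact ball in its domain. Definable sets are closed under Boolean operations, products and projections. Hence compositions, derivatives and suprema of definable functions are definable. Definable maps do not increase dimension.
\item[(O2)] A discrete definable set is finite. The finite members of a definable family have bounded cardinality.
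\item[(O3)] Consider a definable family of sets of dimension at most $p$, all contained in one cube. There is a constant $C$ such that, for $0<\varepsilon\le1$, each member is covered by $C\varepsilon^{-p}$ balls of radius $\varepsilon$.
\end{itemize}

Let $Z=\Omega\times\R^m$, with points $(x,\varphi)$. A function on $Z$ is \emph{periodic} if, for some integer $q\ge1$, it has period $2\pi q$ in each $\varphi_j$. We write $\|F\|$ for the supremum norm on $Z$, $\nabla$ for the gradient in $x$, regarded as a vector in $\R^M$, and $\partial_j=\partial/\partial\varphi_j$.

Let $S\subset\R^p$ be definable, possibly unbounded. A family $(F_s)_{s\in S}$ of real periodic functions with a common period is \emph{tame} if every point of $Z$ is the center of an analytic chart in which $(y,s)\mapsto F_s(y)$ extends to a function on
\[
\{y\in\mathbb C^{\dim Z}:|y|<\varrho\}\times S,\qquad\text{for some }\varrho>0,
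\]
that is definable, and holomorphic in $y$. Vector-valued families are treated componentwise.

By (O1), after shrinking $\varrho$, the local condition is preserved by composition with a fixed analytic map. In particular it does not depend on the chart. Fixed analytic periodic functions and definable functions of $s$ are tame. Tameness is preserved by sums, products, $\nabla$, $\partial_j$, evaluation at a fixed point, and setting some of the $\varphi_j$ to zero. Since finitely many charts cover $Z$ modulo periods, $s\mapsto\|F_s\|$ is definable. Constants in the next lemma depend on the family.

\begin{slemma}\label{lem:tame}
Let $(F_s)_{s\in S}$ be tame.
\begin{itemize}
\item[(a)] Each point of $Z$ has a complex neighborhood on which $|F_s|\le C\|F_s\|$ for all $s$. Consequently $\|F_s\|_{C^k}\le C_k\|F_s\|$ for every $k$.
\item[(b)] If $\sup_s\|F_s\|<\infty$ and $k\in\Q^m$, then $\sin(k\cdot\varphi+F_s)$ is tame.
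\item[(c)] Suppose that $\sup_s\|F_s\|<\infty$, and write $s=(s',u)$ with $s'\in\R^{p'}$. For each $u$ and each $\varepsilon\in(0,1]$, the set $\{F_{s',u}:(s',u)\in S\}$ splits into at most $C\varepsilon^{-p'}$ parts of diameter at most $\varepsilon$. The constant does not depend on $u$.
\end{itemize}
\end{slemma}
\begin{proof}
(a) We may assume $\|F_s\|>0$. In a chart, consider the functions
\[
g(\zeta)=F_s(y+\zeta e)/\|F_s\|,\qquad|\zeta|<\varrho/2,
\]
where $y$ is real with $|y|<\varrho/4$ and $e$ is a real unit vector. They satisfy $|g|\le1$ on the real axis. It suffices to bound them uniformly on $|\zeta|\le\varrho/4$, because the points $y+\zeta e$ then cover the complex ball of radius $\varrho/4$.

Suppose that their suprema on this disc tend to infinity along a sequence $g_k$. These functions are eventually nonconstant, so by (O2) they take the values $0$ and $1$ a bounded number of times. Along a subsequence, the points where they do so converge to a finite set $E$. By Montel's theorem, a further subsequence converges locally uniformly on the connected set $\{|\zeta|<\varrho/2\}\setminus E$, either to a holomorphic function or to $\infty$. The bound on the real axis excludes $\infty$. The subsequence is therefore bounded on a circle of radius between $\varrho/4$ and $\varrho/2$ that avoids $E$. This contradicts the maximum principle. The $C^k$ bounds follow from Cauchy's estimates and compactness.

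(b) By (a), the argument of the sine is uniformly bounded on small complex balls. The complex sine is definable on bounded discs. A common period exists because $k$ is rational.

(c) The differences $F_s-F_t$ form a tame family, so by (a) each has Lipschitz constant at most $C\|F_s-F_t\|$. Choose a finite set $Y\subset Z$ that is $1/(2C)$-dense modulo periods. Then $\|F_s-F_t\|\le2\max_Y|F_s-F_t|$. Now apply (O3) to the images of the maps $s'\mapsto F_{s',u}|_Y$.
\end{proof}

\subsection{Frames of Phases}
Fix a set $I$, an ultrafilter $\U$ on $I$, and an arbitrary map $s:I\to\R^p$. Numbers and functions may now depend on an index $i\in I$, which we suppress. Those that do not are called \emph{fixed}. A statement holds for \emph{almost all} indices if it holds on a set in $\U$. Limits and the symbols $O$ and $o$ are taken along $\U$. Thus bounded quantities converge, and for $a\ge0$, $b>0$, either $a=O(b)$ or $b=o(a)$.

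An index-dependent function is \emph{tame} if it equals $F_{s(i)}$ for almost all $i$, for one tame family $(F_s)$. It remains tame when coordinates are appended to $s$ or to $\varphi$. If $\|F\|=O(1)$, we may restrict the family to a definable set $\{s:\|F_s\|\le C\}$, so Lemma~\ref{lem:tame}(b) applies. Lemma~\ref{lem:tame}(a) and the compactness of bounded sets of holomorphic functions give:
\begin{itemize}
\item[(T)] If $F$ is tame and $\|F\|=O(a)$ with $a>0$, then $F/a$ converges in every $C^k$ norm to a fixed periodic analytic function.
\end{itemize}
Since $Z$ is connected, a nonzero analytic function on $Z$ vanishes only on a null set.

Fix $x_0\in\Omega$. A \emph{frame} consists of a fixed partition of $\{1,\ldots,m\}$ into nonempty \emph{levels} $J_1,\ldots,J_r$, positive \emph{speeds} $\Lambda_0=1,\Lambda_1,\ldots,\Lambda_r$ with $\Lambda_{a-1}=o(\Lambda_a)$, real \emph{offsets} $\beta_j$, and tame functions $G_j$, subject to (F1) and (F2) below. The speeds and offsets may depend on the index in any way, and $m=r=0$ is allowed. A function has \emph{height} at most $a$ if it depends only on $x$ and on the $\varphi_j$ in levels $1,\ldots,a$.
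\begin{itemize}
\item[(F1)] For $j\in J_a$, the function $G_j$ has height at most $a-1$, and $G_j(x_0,0)=0$.
\end{itemize}
By (F1), the formulas
\[
\Phi_j(x)=\beta_j+G_j(x,\Phi(x)),\qquad F^\Phi(x)=F(x,\Phi(x)),\qquad \mathcal DF=\nabla F+\sum_j(\partial_jF)\,\mathcal DG_j
\]
define the phases $\Phi_j$ and the operator $\mathcal D$ by recursion on the level. The chain rule gives $\nabla(F^\Phi)=(\mathcal DF)^\Phi$. The vector $\mathcal DF(x,\varphi)$ is tangent to $\Omega$ at $x$, and $\mathcal D$ preserves tameness and does not increase height.
\begin{itemize}
\item[(F2)] For $j\in J_a$, $\|\mathcal DG_j\|=O(\Lambda_a)$. The limits $\xi_j=\lim\mathcal DG_j/\Lambda_a$, $j\in J_a$, are linearly independent over $\Q$ as functions $Z\to\R^M$.
\end{itemize}
By Lemma~\ref{lem:tame}(a),
\begin{equation}\label{eq:bernstein}
\|\mathcal DF\|=O(\Lambda_a\|F\|)\quad\text{if $F$ is tame of height at most $a$.}
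\end{equation}

\begin{slemma}[Equidistribution]\label{lem:equi}
For every fixed continuous periodic function $\Psi$, the integral $\int_\Omega\Psi^\Phi d\omega$ converges to the mean of $\Psi$ over $\Omega$ and a period cell.
\end{slemma}
\begin{proof}
We use induction on the height $a$ of $\Psi$. The case $a=0$ is trivial. By uniform approximation it suffices to treat $\Psi=Ue^{\ii k\cdot\varphi}$, where $U$ is smooth and periodic of height at most $a-1$, and $k$ is a rational vector supported on $J_a$. The case $k=0$ is the induction hypothesis. Let $k\ne0$, so that the mean of $\Psi$ is zero.

By (F2), $\xi=\sum_jk_j\xi_j$ is a nonzero analytic function of height at most $a-1$, and $\nabla(k\cdot\Phi)=\Lambda_a(\xi^\Phi+o(1))$ uniformly. Fix $\delta>0$ and put $Y=U\xi/(|\xi|^2+\delta)$. Then $Y^\Phi$ is a tangent vector field with divergence $O(\Lambda_{a-1})$. The divergence of $e^{\ii k\cdot\Phi}Y^\Phi$ integrates to zero. Dividing this identity by $\Lambda_a$ gives
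\[
\int_\Omega\Big(\frac{U|\xi|^2}{|\xi|^2+\delta}\Big)^{\Phi}e^{\ii k\cdot\Phi}\,d\omega\longrightarrow0 .
\]
By the induction hypothesis, $\lim|\int\Psi^\Phi d\omega|$ is therefore at most $\|U\|$ times the mean of $\delta/(|\xi|^2+\delta)$. This mean tends to zero with $\delta$, because $\xi\neq0$ almost everywhere.
\end{proof}

Let $\pi_aF$ be the function obtained from $F$ by setting to zero all $\varphi_j$ in levels above $a$. The next lemma rules out cancellation between scales.

\begin{slemma}\label{lem:cost}
Let $F$ be tame. For $1\le a\le r$ and $j\in J_a$,
\[
\|F-\pi_{a-1}F\|+\|\partial_jF\|=O\big(\|\mathcal DF\|/\Lambda_a\big),\qquad\|\mathcal D\pi_{a-1}F\|=O(\|\mathcal DF\|).
\]
Moreover, $\|F-F(x_0,0)\|=O(\|\mathcal DF\|)$.
\end{slemma}
\begin{proof}
Suppose first that $F$ has height at most $a$, and put $\widetilde F=F-\pi_{a-1}F$. We claim that $\Lambda_a\|\widetilde F\|=O(\|\mathcal DF\|)$. We may assume $\|\widetilde F\|>0$ for almost all indices. By (T), $\widetilde F/\|\widetilde F\|$ converges in $C^1$ to an analytic function $\Psi$ of norm one, and
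\[
\frac{\mathcal D\widetilde F}{\Lambda_a\|\widetilde F\|}\longrightarrow\sum_{j\in J_a}\xi_j\,\partial_j\Psi\quad\text{uniformly.}
\]
Expand in Fourier series in the variables of level $a$, with a common period. Since $\pi_{a-1}\Psi=0$, the function $\Psi$ depends on these variables. Hence it has a coefficient $\Psi_k\not\equiv0$ at some rational frequency $k\ne0$. The $\xi_j$ do not depend on these variables, so the $k$th coefficient of the limit is $\ii\Psi_k\sum_jk_j\xi_j$. This is a product of nonzero analytic functions and is therefore nonzero. The $k$th coefficients of $\mathcal DF$ and $\mathcal D\widetilde F$ agree, because $\mathcal D\pi_{a-1}F$ has height at most $a-1$. As Fourier coefficients are bounded by the supremum norm, the claim follows.

By \eqref{eq:bernstein} and the claim, $\|\mathcal D\widetilde F\|=O(\|\mathcal DF\|)$, and so $\|\mathcal D\pi_{a-1}F\|=O(\|\mathcal DF\|)$. For general $F$, apply these two bounds successively to $F=\pi_rF,\pi_{r-1}F,\ldots,\pi_aF$ and add the differences. Since $\partial_jF=\partial_j(F-\pi_{a-1}F)$, Lemma~\ref{lem:tame}(a) gives the bound on $\partial_jF$. Finally, $\pi_0F$ is a function on the compact connected manifold $\Omega$ with gradient $\mathcal D\pi_0F$, so its oscillation is $O(\|\mathcal DF\|)$. This gives the last assertion.
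\end{proof}

\begin{slemma}[Insertion]\label{lem:insert}
Let $g$ be tame. There are a real number $\gamma$ depending on the index, a fixed $k\in\Q^m$, and tame functions $B$ and $G$ with $\|B\|=O(1)$, such that
\[
g^\Phi=\gamma+k\cdot\Phi+B^\Phi+G^\Phi .
\]
Moreover, either $G=0$, or $G$ can be adjoined to the frame as $G_{m+1}$ with an arbitrary offset.
\end{slemma}
\begin{proof}
Adjoining a phase changes neither the old phases nor the action of $\mathcal D$ on functions of the old variables. So (F1) and (F2) need only be checked at the level that receives $G$. Let $a\in\{0,\ldots,r\}$ be least with $\|\mathcal Dg\|=O(\Lambda_a)$, and let $a=r+1$ if there is no such number. We use induction on $a$.

\textbf{Base case.} If $a=0$, take $\gamma=g(x_0,0)$, $B=g-\gamma$, $k=0$ and $G=0$. Lemma~\ref{lem:cost} gives $\|B\|=O(1)$.

\textbf{Inductive step.} Suppose $1\le a\le r$, and let $g_1=\pi_{a-1}g$. By Lemma~\ref{lem:cost}, $\|g-g_1\|=O(1)$, so this difference can be absorbed in $B$. By the same lemma and (T), $\xi=\lim\mathcal Dg_1/\Lambda_a$ exists. If $\xi$ is not in the rational span of $\{\xi_j:j\in J_a\}$, adjoin $G=g_1-g_1(x_0,0)$ to level $a$, and we are done.

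Otherwise write $\xi=\sum_{j\in J_a}k_j\xi_j$ with rational $k_j$, and let $g_2=g_1-\sum_jk_jG_j$. Then $g_2$ has height at most $a-1$, and
\[
\|\mathcal Dg_2\|=o(\Lambda_a),\qquad g_1^\Phi=g_2^\Phi+\sum_jk_j(\Phi_j-\beta_j).
\]
If $a=r+1$, simply let $g_2=g$. In both cases it remains to decompose $g_2$. If $\|\mathcal Dg_2\|=O(\Lambda_{a-1})$, the induction hypothesis does this. If not, then $\Lambda_{a-1}=o(\|\mathcal Dg_2\|)$, and we let $G=g_2-g_2(x_0,0)$ form a new level of speed $\|\mathcal Dg_2\|$ directly above level $a-1$. The limit of $\mathcal DG/\|\mathcal DG\|$ has norm one, so (F2) holds.
\end{proof}

\subsection{The Normal Form and Proof of Lemma~\ref{lem:spread}}
We now take $I=\R^P$, so that the index is the parameter vector $\theta$.

\begin{sprop}\label{prop:normal}
For every ultrafilter on $\R^P$ there are a map $s:\R^P\to\R^p$, a frame with $m$ phases, and a tame function $F$, such that $p+m=P$ and $v_\theta=F^\Phi$ for almost all $\theta$.
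\end{sprop}
\begin{proof}
Start with $p=m=0$. By (A1), the inputs $\eta_k$ are tame. We process the hidden neurons one at a time, layer by layer, and represent the output of each as $U^\Phi$ with $U$ tame.

For the next neuron, append its incoming weights to $s$. Its output is then $\sin(b+g^\Phi)$, where $b$ is its bias and $g$ is tame. Apply Lemma~\ref{lem:insert} to $g$. If $G=0$, append to $s$ the number $\widetilde b\in[0,2\pi)$ congruent to $b+\gamma$ modulo $2\pi$, and take
\[
U=\sin(k\cdot\varphi+\widetilde b+B).
\]
Otherwise adjoin $G$ to the frame with offset $b+\gamma$, and take
\[
U=\sin(k\cdot\varphi+\varphi_{m+1}+B).
\]
In both cases $U$ is tame by Lemma~\ref{lem:tame}(b), and the earlier representations remain valid. Finally, append the output weights and bias to $s$. Each weight and each bias has increased $p+m$ by exactly one.
\end{proof}

Let $U$ be any tame function, scalar or vector-valued. We claim that for some fixed $t>0$,
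\begin{equation}\label{eq:spread}
\omega\{|U^\Phi|\ge t\|U\|\}\ge\tfrac12\quad\text{for almost all indices.}
\end{equation}
This is trivial if $U=0$ for almost all indices. Otherwise $\Psi=\lim U/\|U\|$ is nonzero almost everywhere. For small $t$, there is then a continuous $\chi:\R\to[0,1]$ that vanishes on $[0,2t]$ and for which $\chi(|\Psi|)$ has mean greater than $1/2$. Lemma~\ref{lem:equi} and the uniform convergence of $U/\|U\|$ give \eqref{eq:spread}.

Let $\lambda_j$ denote the speed of the level containing $j$. In Proposition~\ref{prop:normal}, apply \eqref{eq:spread} to $F$ and $\mathcal DF$, and apply Lemma~\ref{lem:cost} to $F$ and the $G_j$. We find that every ultrafilter contains a set $T\subset\R^P$ with the following properties. Throughout $T$ we have $v_\theta=F^\Phi$, where $F$ and the $G_j$ are the members at $s(\theta)$ of fixed tame families. Moreover, with constants independent of $\theta\in T$, the conclusions of Lemma~\ref{lem:spread} hold, $\lambda_j\ge1$, and
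\begin{equation}\label{eq:stable}
\|F\|\le C\|v_\theta\|_{1,1},\quad\|\partial_jF\|\le\frac{C\|v_\theta\|_{1,1}}{\lambda_j},\quad\|G_j\|\le C\lambda_j,\quad\|\partial_kG_j\|\le\frac{C\lambda_j}{\lambda_k}.
\end{equation}
Call such a set $T$ \emph{regular}.

Finitely many regular sets cover $\R^P$. Otherwise their complements would have the finite intersection property, and would belong to an ultrafilter containing no regular set. Taking the worst constant over a finite cover proves Lemma~\ref{lem:spread}.\qed

\subsection{Proof of Theorem~\ref{thm:entropy}}
\textbf{Upper bound.} By scaling we may take $A=1$. It suffices to fix a regular set $T$ and $\varepsilon\in(0,1]$, and to split $\{\theta\in T:\|v_\theta\|_{1,1}\le1\}$ into at most $C\varepsilon^{-P}$ cells on each of which $v_\theta$ varies by at most $C\varepsilon$. Let $2\pi q$ be a common period of $F$ and the $G_j$. We split in three stages.

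First we record the speeds. If $\lambda_j\le1/\varepsilon$, let $t_j\in\{1,2,4,\ldots\}$ satisfy $t_j\le\lambda_j<2t_j$. Otherwise let $t_j=\infty$. Group the parameters by $t=(t_1,\ldots,t_m)$.

Next consider the tame family $(F,u_1G_1,\ldots,u_mG_m)$ with parameters $(s,u)$, where $u\in[0,1]^m$. Restrict it to the definable set on which every component has norm at most $2C$, with $C$ as in \eqref{eq:stable}. For $u_j=1/t_j$, this set contains $(s(\theta),u)$ for every $\theta$ in the group $t$. By Lemma~\ref{lem:tame}(c), the group splits into $O(\varepsilon^{-p})$ parts, uniformly in $t$, within each of which
\[
\|F-F'\|\le\varepsilon,\qquad\|G_j-G_j'\|\le\varepsilon t_j\quad\text{whenever }t_j<\infty .
\]
Here primes mark the objects attached to a second parameter $\theta'$.

Finally, for each $j$ with $t_j<\infty$, divide $\R/2\pi q\mathbb Z$ into at most $C/(\varepsilon t_j)$ arcs of length at most $\varepsilon t_j$, and record the arc containing $\beta_j$. Summing over $t$, the number of cells is at most
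\[
C\varepsilon^{-p}\prod_{j=1}^m\Big(1+\sum_{k\ge0}\frac{C}{\varepsilon2^k}\Big)\le C'\varepsilon^{-p-m}=C'\varepsilon^{-P}.
\]

Let $\theta$ and $\theta'$ lie in the same cell, and let $\dist$ denote distance in $\R/2\pi q\mathbb Z$. We show by induction on the level that
\begin{equation}\label{eq:phase}
\dist\big(\Phi_j(x),\Phi_j'(x)\big)\le C\varepsilon\lambda_j\qquad\text{for all }x\in\Omega .
\end{equation}
If $t_j=\infty$, this holds because $\varepsilon\lambda_j>1$. Otherwise, by periodicity and \eqref{eq:stable}, the left side is at most
\[
\dist(\beta_j,\beta_j')+\|G_j-G_j'\|+\sum_k\|\partial_kG_j\|\dist(\Phi_k,\Phi_k')\le2\varepsilon\lambda_j+\sum_k\frac{C\lambda_j}{\lambda_k}\,C\varepsilon\lambda_k,
\]
where $k$ runs over the lower levels. This proves \eqref{eq:phase}. Using \eqref{eq:stable} once more,
\[
|v_\theta-v_{\theta'}|\le\|F-F'\|+\sum_j\|\partial_jF\|\dist(\Phi_j,\Phi_j')\le C\varepsilon .
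\]
This proves the upper bound. The lower bound rests on the following lemma.

\begin{slemma}\label{lem:rank}
Let $L\ge1$, and let $1,\eta_1,\ldots,\eta_K$ be linearly independent. For Lebesgue almost every $\theta$, the $P$ partial derivatives of $v_\theta$ with respect to $\theta$ are linearly independent functions on $\Omega$.
\end{slemma}
\begin{proof}
The case $L=1$ is the hypothesis, so let $L\ge2$. The Gram determinant of the derivatives in $L^2(\omega)$ is analytic in $\theta$. It is therefore enough to find one $\theta$ at which it is nonzero.

Number the hidden neurons $1,\ldots,m$ layer by layer. Take $I=\mathbb N$ with a nonprincipal ultrafilter. At index $i$, set all biases to zero, all output weights to one, and all weights entering neuron $j$ to $w_j=i^{2^j}$. Let $s=(w_1,\ldots,w_m)$. The \emph{inputs} of neuron $j$ are the functions $\eta_k$ if it lies in the first layer, and the functions $\sin\varphi_k$, with $k$ in the preceding layer, otherwise. Their sum $\sigma_j$ is a fixed nonconstant function. Put $\beta_j=w_j\sigma_j(x_0,0)$ and $G_j=w_j\sigma_j-\beta_j$. Then $\Phi_j$ is the argument of the sine in neuron $j$.

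These data form a frame with one phase per level and $\Lambda_j=\|\mathcal DG_j\|$. Indeed, suppose the first $j-1$ phases do. Lemma~\ref{lem:cost} gives $w_j=O(\Lambda_j)$, and \eqref{eq:bernstein} gives $\Lambda_j=O(w_j\Lambda_{j-1})$. Inductively $\Lambda_{j-1}=O(w_1\cdots w_{j-1})=o(w_j)$, and hence $\Lambda_{j-1}=o(\Lambda_j)$.

The derivative of $v_\theta$ with respect to a weight or the bias of neuron $j$, in layer $l$, is
\[
\Big(u\cos\varphi_j\prod_{l<l'<L}\ \sum_{k\text{ in layer }l'}w_k\cos\varphi_k\Big)^\Phi,
\]
where $u$ is an input of $j$ or the constant $1$. Let $k(l')$ be the last neuron of layer $l'$. After division by $\prod_{l'}w_{k(l')}$, the function in parentheses converges uniformly to $u\cos\varphi_j\prod_{l'}\cos\varphi_{k(l')}$. The output parameters contribute $1$ and the functions $\sin\varphi_k$ of the last hidden layer.

These $P$ limits are linearly independent on $Z$. Each is a function of $x$ times a product of sines and cosines of distinct variables, and different products are orthogonal. The smallest index among the cosines identifies $j$. So two limits share a product only if they belong to the same first-layer neuron, and then their coefficients $1,\eta_1,\ldots,\eta_K$ are independent. By Lemma~\ref{lem:equi}, the rescaled Gram matrix converges to a nonsingular matrix.
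\end{proof}

\textbf{Lower bound.} By Lemma~\ref{lem:rank}, the map $\theta\mapsto v_\theta\in L^2(\omega)$ is bi-Lipschitz on some small closed cube. The image of this cube lies in $\V(A_0)$ for some $A_0$. A grid in the cube gives $N(\varepsilon,\V(A_0))\ge c\varepsilon^{-P}$ for all $\varepsilon>0$. Scaling completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:gen}}
(i) For each integer $k\ge1$, Theorem~\ref{thm:entropy} gives a $1/n$-net of $\V(k/n)$ with at most $Ck^P$ elements. By Hoeffding's inequality, with probability at least $1-\delta/(2k^2)$ all deviations on this net are at most $\{\log(4Ck^{P+2}/\delta)/(2n)\}^{1/2}$. Take a union bound over $k$. For a given $v$, use the $k$ with $k-1\le n\|v\|_{1,1}<k$. Passing to the net changes the deviation by at most $2/n$.

(ii) Functions that fit different sign patterns are at uniform distance at least $2$. Hence $\V(A)$ fits at most $C(1+2A)^P$ patterns. By Lemma~\ref{lem:spread} it fits none unless $A\ge c$. So it fits a uniformly random pattern with probability at most $C'A^P2^{-n}$. Take $A=(\delta2^n/C')^{1/P}$.\qed

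\subsection{Proof of Theorem~\ref{thm:oracle}}
Put $u_\theta=\log f_\theta\in\V$ and $\ell(\theta)=\Pn u_\theta-\tau R(v_\theta)$. Since $\log t\le t-1$, we have $\mathcal L(\theta)\le\ell(\theta)-1$. Equality can be reached by adjusting the output bias, which leaves $\ell$ unchanged. Therefore
\begin{equation}\label{eq:gap}
\ell(\widehat\theta)\ge\sup_\theta\ell(\theta)-\operatorname{gap}(\widehat\theta).
\end{equation}
The function $u_\theta$ vanishes somewhere, because $\int e^{u_\theta}d\omega=1$. Lemma~\ref{lem:spread} and the spectral gap of $\Delta$ give
\begin{equation}\label{eq:sup}
\|u_\theta\|_\infty+\|\nabla u_\theta\|_\infty\le C\|\nabla u_\theta\|_{L^2}\le C'R(v_\theta)^{1/2}.
\end{equation}
Thus $\ell\le C'R^{1/2}-\tau R\le C'^2/(4\tau)$, which is the first assertion.

For each integer $k\ge1$, consider the functions $u_\theta$ with $k-1\le n\tau R(v_\theta)<k$. By \eqref{eq:sup} they lie in $\V(C\sqrt{k/(n\tau)})$. By Theorem~\ref{thm:entropy}, they have a $1/n$-net $\Gamma_k$, chosen from among them, with
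\begin{equation}\label{eq:nets}
|\Gamma_k|\le C(nk/\tau)^{P/2}.
\end{equation}
For a continuous log-density $u$, let
\[
B(u)=-2\log\int\sqrt f\,e^{u/2}d\omega,\qquad S(u)=nB(u)+\sum_{i=1}^n(u-\log f)(x_i).
\]
Then $B(u)\ge\dH^2(f,e^u)$, $\E e^{S(u)/2}=1$, and $|S(u)-S(u')|\le2n\|u-u'\|_\infty$. Let $X=\sup_k\max_{u\in\Gamma_k}\{S(u)-k\}$. By Jensen's inequality and \eqref{eq:nets},
\[
\E X\le2\log\sum_{k\ge1}|\Gamma_k|e^{-k/2}\le P\log(n/\tau)+C .
\]
Every $\theta$ satisfies $S(u_\theta)-n\tau R(v_\theta)\le X+3$. Apply this at $\widehat\theta$ and use \eqref{eq:gap}. For any fixed $\theta$ we obtain
\[
n\,\dH^2(f,f_{\widehat\theta})\le X+3+\sum_{i=1}^n\log\frac{f}{f_\theta}(x_i)+n\tau R(v_\theta)+n\operatorname{gap}(\widehat\theta).
\]
Take expectations, and then the infimum over $\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first construct many separated networks of unit size and controlled roughness.

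\begin{slemma}\label{lem:packing}
Assume (A2). For all sufficiently large $Q$ there is a finite set $\W\subset\V$ with $|\W|\ge Q^{P/10}$ such that, for all distinct $v,v'\in\W$,
\[
\int v\,d\omega=0,\quad\|v\|_{L^2}\le1,\quad\|v-v'\|_{L^2}\ge\tfrac12,\quad\|v\|_\infty\le C,\quad R(v)\le CQ^4 .
\]
\end{slemma}
\begin{proof}
Rounding up, we may assume that $Q$ is an integer. Write $H=H_{L-1}$ and $H'=H_{L-2}$. Let $\alpha\in\R^{P'}$ collect the parameters of layers $1,\ldots,L-2$, with $P'=0$ if $L=2$. For $w\in\R^{H'}$ put $g_{\alpha,w}=w\cdot h^{(L-2)}$.

Apply Lemma~\ref{lem:rank} at depth $L-1$. For almost every $(\alpha,w)$, the parameter derivatives of $g_{\alpha,w}$ and the constant $1$ are linearly independent. At such a point, $(\alpha,w)\mapsto\nabla g_{\alpha,w}\in L^2$ is an immersion, and its restriction to $w$ is an injective linear map. Choose $\alpha^0$ and nonzero vectors $w_1^0,\ldots,w_H^0$, distinct up to sign, such that each $(\alpha^0,w_j^0)$ is such a point. Take small closed cubes around $\alpha^0$ and around each $w_j^0$, and in each cube take a regular grid with $Q$ points per side. If the cubes are small enough, all grid points satisfy
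\begin{equation}\label{eq:sep}
\|\nabla(g_{\alpha,w}+g_{\alpha',w'})\|\ge c,\qquad\|\nabla(g_{\alpha,w}-g_{\alpha',w'})\|\ge c/Q\ \text{ if }(\alpha,w)\ne(\alpha',w').
\end{equation}

As the parameters range over the cubes, the real multiples of $g_{\alpha,w}\pm g_{\alpha',w'}$ form a tame family on $\Omega$, by Lemma~\ref{lem:tame}(b). Within a tame family, $\int e^{\ii g}d\omega\to0$ uniformly as $\|\nabla g\|\to\infty$. Otherwise a violating sequence, with a nonprincipal ultrafilter on $\mathbb N$, would define a frame with the single phase $\Phi_1=g$ and contradict Lemma~\ref{lem:equi}.

By \eqref{eq:sep} and the product formula for sines, for every $\delta>0$ there is thus a $\kappa$, independent of $Q$, with the following property. The functions $\sin(\kappa Qg_{\alpha,w})$ at the grid points have means and pairwise inner products within $\delta$ of $0$, and squared $L^2$ norms within $\delta$ of $1/2$.

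Now consider tuples $(w_1,\ldots,w_H)$ with $w_j$ in the $j$th grid. Greedy selection gives at least $2^{-H}Q^{HH'/2}$ tuples of which any two differ in at least $H/2$ positions. For each selected tuple and each grid point $\alpha$, put into $\W$ the network
\[
H^{-1/2}\sum_{j=1}^H\sin(\kappa Qg_{\alpha,w_j})
\]
minus its mean. Up to errors $O(H\delta)$, the squared norms are $1/2$ and the squared distances are at least $1/2$. A small fixed $\delta$ gives the required $L^2$ bounds. The bounds on $\|v\|_\infty$ and $R(v)$ hold because the $g_{\alpha,w}$ are bounded in $C^2$. Finally, $P=P'+HH'+2H+1\le P'+4HH'$, so
\[
|\W|\ge2^{-H}Q^{P'+HH'/2}\ge2^{-H}Q^{P/8}\ge Q^{P/10}
\]
for large $Q$.
\end{proof}

\textbf{Part (i).} Take $Q=n^{1/8}$ and $t^2=P\log n/(640n)$. For $v\in\W$, let $f_v$ be the density proportional to $e^{tv}$. Since $R(tv)\le Ct^2n^{1/2}\to0$, these densities lie in $\mathcal F_\rho$ for large $n$. Uniformly in $v$, we have $f_v=1+tv+O(t^2)$. Hence, for large $n$ and $v\ne v'$,
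\[
n\KL(f_v\,\|\,1)\le2nt^2\le\tfrac14\log|\W|,\qquad\dH^2(f_v,f_{v'})\ge t^2/20 .
\]
By Fano's inequality, every test among these densities has average error at least $1/2$ for large $n$. The minimax risk is therefore at least $t^2/160$.

\medskip
\textbf{Part (ii).} We use Sudakov minoration for Bernoulli processes \citep[Section 5.3]{talagrand}. It states that if $N$ vectors $y\in\R^n$ have entries bounded by $b$ and mutual Euclidean distances at least $a$, and the $\epsilon_i$ are independent uniform signs, then
\begin{equation}\label{eq:sudakov}
\E\max_y\sum_i\epsilon_iy_i\ge c_*\min\big\{a\sqrt{\log N},\ a^2/b\big\}
\end{equation}
with an absolute constant $c_*>0$. Below, $c_1,c_2,c_3\in(0,1]$ are absolute as well. Let
\[
z=\min\{P\log(1/\tau)/n,\ z_0\},
\]
where $z_0>0$ is small in terms of the constant in Lemma~\ref{lem:packing}. Since $\tau\le1/n$, we have $nz\to\infty$.

\emph{Step 1: the penalized likelihood gains an amount of order $z$.} Apply Lemma~\ref{lem:packing} with $Q=e^{nz/(8P)}\le\tau^{-1/8}$, and keep exactly $\lceil e^{nz/80}\rceil$ elements of $\W$. For large $n$ they satisfy $\tau R(v)\le C\tau^{1/2}\le1$. If $z_0$ is small, Hoeffding's inequality and a union bound show that, with probability tending to one, $\Pn(v-v')^2\ge1/8$ for all distinct $v,v'\in\W$.

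On this event apply \eqref{eq:sudakov} to the vectors $(v(x_i))_{i\le n}$, with $a=\sqrt{n/8}$ and $b=C$. For small $z_0$, the minimum in \eqref{eq:sudakov} is at least $n\sqrt{z/640}$. The functions in $\W$ are centered, so the symmetrization inequality gives, for large $n$,
\[
\E\max_{v\in\W}|\Pn v|\ge\frac1{2n}\E\max_{v\in\W}\Big|\sum_i\epsilon_iv(x_i)\Big|\ge2c_1\sqrt z .
\]
By the Efron--Stein inequality, the variance of the maximum on the left is at most $C/n=o(z)$. With probability tending to one, some $v\in\W$ therefore has $|\Pn v|\ge c_1\sqrt z$.

Take $t=\pm c_1\sqrt z/4$ with the sign of $\Pn v$. For small $z_0$ we have $\|tv\|_\infty\le1$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, then gives $\log\int e^{tv}d\omega\le t^2$. The value of $\ell$ at the network $tv$ is thus at least $t\Pn v-2t^2\ge c_1^2z/8$. Write $\widehat u=u_{\widehat\theta}$. By \eqref{eq:gap}, with probability tending to one,
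\begin{equation}\label{eq:gain}
\Pn\widehat u-\tau R(\widehat u)\ge c_2z,\qquad c_2=c_1^2/16 .
\end{equation}

\emph{Step 2: such a gain forces an error.} We have $\dH^2(1,e^u)=\int(e^{u/2}-1)^2d\omega$, and $(e^{y/2}-1)^2\ge\min\{y^2,1\}/8$. Together with Lemma~\ref{lem:spread}, this gives
\begin{equation}\label{eq:hell}
\dH^2(1,e^{\widehat u})\ge c\min\{\|\widehat u\|_\infty^2,1\},\qquad\dH^2(1,e^{\widehat u})\ge\tfrac18\|\widehat u\|_{L^2}^2\ \text{ if }\|\widehat u\|_\infty\le1 .
\end{equation}
If $z=z_0$, then \eqref{eq:gain} implies $\|\widehat u\|_\infty\ge c_2z_0$, and the first bound in \eqref{eq:hell} completes the proof.

Suppose instead that $z=P\log(1/\tau)/n$. Put $\mu=3/c_2$ and $c_3=1/(2\mu^2)$. Let $\mathcal E$ be the event that \eqref{eq:gain} holds together with
\[
\|\widehat u\|_\infty\le1/(2\mu)\quad\text{and}\quad\|\widehat u\|_{L^2}^2\le c_3z .
\]
On $\mathcal E$, for large $n$, approximating $\widehat u$ in the nets of \eqref{eq:nets} gives $k\ge1$ and $u\in\Gamma_k$ with
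\[
\|u\|_\infty\le1/\mu,\qquad\|u\|_{L^2}^2\le2c_3z,\qquad n\Pn u\ge c_2nz+k-2 .
\]
Fix $u\in\Gamma_k$ with the first two properties. Jensen's inequality gives $\int u\,d\omega\le0$, so $\int e^{\mu u}d\omega\le1+\mu^2\|u\|_{L^2}^2\le e^z$. By Markov's inequality, the third property has probability at most $e^{-2nz-\mu(k-2)}$. Since $n\le1/\tau$, \eqref{eq:nets} gives $|\Gamma_k|\le Ck^{P/2}e^{nz}$. Summing over $u$ and $k$ shows that $\mathcal E$ has probability at most $Ce^{-nz}\to0$.

With probability tending to one, therefore, either $\|\widehat u\|_\infty>1/(2\mu)$, or $\|\widehat u\|_\infty\le1$ and $\|\widehat u\|_{L^2}^2>c_3z$. By \eqref{eq:hell}, the squared Hellinger error is at least $c$ in the first case and at least $c_3z/8$ in the second. Take $c_0$ to be the smaller of the absolute constants obtained in the two parts.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
Since $\tau_n\le1/n$, Theorem~\ref{thm:oracle} gives $r_n\le\{2P\log(1/\tau_n)+\rho+C\}/n$. Since $1\in\mathcal F_\rho$, Theorem~\ref{thm:lower}(ii) gives $r_n\ge\frac12\min\{c_0P\log(1/\tau_n)/n,\,c\}$ for large $n$. These two bounds give the consistency criterion and the displayed inequalities. The last assertion follows by comparison with Theorem~\ref{thm:lower}(i).\qed

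\end{document}
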